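\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The number of linear solves in nonadaptive methods for nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many linear systems must be solved to find the $k$ eigenvalues of a holomorphic matrix function inside a circle, with multiplicities and to accuracy $\varepsilon$. The systems are chosen in advance, possibly at random, and are the only access to the function. We assume exact arithmetic, a known $k$, and a known bound for the function and its inverse on a larger concentric circle that encloses no further eigenvalue. Nothing is assumed about gaps or Jordan structure. Let $r<1$ be the ratio of the radii, let $L=\log\varepsilon/\log r$, and let the dimension be at least $k$. Our results are worst case counts as first $\varepsilon$ and then the failure probability tend to zero. For methods that may report failure but never return a wrong answer, the optimal count is $L\sum_{j\le k}\lfloor k/j\rfloor$, about $Lk\log k$. It is attained by a weighted version of Beyn's integral method in which the $j$-th probing vector receives about $\lfloor k/j\rfloor L$ nodes. If all probing vectors share their nodes, as in the original method, the optimal count is $k^2L$. Allowing undetected errors lowers these counts by at most the factors four and two, respectively.
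\end{abstract}

\section{Introduction}
Our subject is the cost of solving
\begin{equation}\label{nep}
T(\lambda)v=0,\qquad v\in\C^m\setminus\{0\},\quad |\lambda|<r,
\end{equation}
where $r<1$ and $T$ is an $m\times m$ matrix function, holomorphic near the closed unit disc. Beyn \cite{Be12} and Asakura et al.\ \cite{As09} reduce \eqref{nep} to a small linear eigenvalue problem by means of the moments
\begin{equation}\label{moments}
\frac1{2\pi i}\int_{|z|=r}z^pT(z)^{-1}\hat V\,dz,\qquad p=0,1,\dots,
\end{equation}
with a random probing matrix $\hat V$. For $k$ eigenvalues, Beyn's basic algorithm combines at least $k$ probing vectors with $N$ quadrature nodes. The resulting linear systems dominate the cost. They are all known beforehand, so they can be solved in parallel. We ask whether the product $Nk$ can be reduced without losing this property.

With exact integrals the reduction preserves the Jordan structure \cite[Sections 3.2 and 5]{Be12}. The error estimate for the computed eigenvalues in \cite[Section 4]{Be12}, however, concerns simple eigenvalues, and its constants depend on $T$. Van Barel and Kravanja \cite{VK16} refined the analysis by treating the quadrature rule as a rational filter. Brennan, Embree and Gugercin \cite{BEG23} identified the method as Ho--Kalman realization and developed variants that probe from both sides. For a related method based on rational approximation, Shao and Nakatsukasa \cite{SN26} show that block probing preserves the partial multiplicities. They also show that an approximation error $\gamma$ moves a pole of order $d$ of a fixed function by $O(\gamma^{1/d})$. Iterative methods such as NLFEAST, analyzed in \cite{KLRSS26}, can work with fewer nodes, but their right-hand sides depend on earlier solutions. We know of no earlier result that determines the optimal number of nonadaptive solves for a given eigenvalue error when the Jordan structure is unknown.

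Put $L=\log\varepsilon/\log r$, so that $r^L=\varepsilon$, and $l=\min(k,m)$. One Jordan chain of length $k$ calls for about $kL$ nodes, and an eigenvalue of geometric multiplicity $l$ calls for $l$ vectors. A method that uses every vector at every node therefore pays $klL$. But the $j$-th longest chain has length at most $\lfloor k/j\rfloor$. This suggests the smaller coefficient
\[
\Delta_1=\sum_{j\le m}\Big\lfloor\frac kj\Big\rfloor ,
\]
the area of the union of the Young diagrams of all possible Jordan structures at one eigenvalue. For $m\ge k$ it is Dirichlet's divisor sum, which equals $k\log k+O(k)$. For instance, $k=100$ gives $\Delta_1=482$, whereas $kl=10000$.

We prove that $\Delta_1$ is the exact coefficient for \emph{verified} methods, which may report failure with a small probability $\delta$ but never give a wrong answer. For methods without this guarantee, the lower bounds involve
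\[
\Delta_2=\sum_{j\le m}\Big\lfloor\frac k{2j-1}\Big\rfloor\ge\frac{\Delta_1}2,\qquad
\Delta_4=\sum_{2j-1\le m}\Big\lfloor\frac k{4j-3}\Big\rfloor\ge\frac{\Delta_1}4 .
\]
The table gives the optimal number of nonadaptive solves divided by $L$, for fixed $k$ and $m$, as first $\varepsilon\to0$ and then $\delta\to0$.
\begin{center}
\begin{tabular}{l|c|c}
solves allowed & verified & not necessarily verified\\ \hline
with $T$, every vector at every node & $kl$ & between $kl/2$ and $kl$\\
with $T$, arbitrary & $\Delta_1$ & between $\Delta_2$ and $\Delta_1$\\
with $T$ and $T^H$, arbitrary & $\Delta_1$ & between $\Delta_4$ and $\Delta_1$
\end{tabular}
\end{center}
These are worst case results in exact arithmetic. They refer to the functions that have exactly $k$ eigenvalues in the unit disc, all in $|z|<r$, and satisfy $\|T(z)^{\pm1}\|\le M$ on $|z|=1$, with $k$ and $M>1$ known. Adaptive solves and other access to $T$ are not covered. We do not determine the exact constants in the last column.

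Section \ref{sec2} fixes the model and gives a form of Keldysh' theorem with uniform constants. Section \ref{sec3} presents the algorithm that attains $\Delta_1$. The main point there is an estimate that holds for arbitrary clusters and nearly defective eigenvalues, not just for exact Jordan chains. Section \ref{sec4} proves the matching lower bound, for arbitrary nodes in the closed unit disc and right-hand sides that may change from node to node. Section \ref{sec5} treats methods without verification and methods with common nodes.

Several ingredients are classical. The fact that at most $k/d$ Krylov chains can have length $d$ underlies fast exact algorithms for the characteristic polynomial \cite{KG85,PS07}. Blaschke products are the usual extremal functions in the recovery of bounded holomorphic functions \cite{FM80}, and we use Potapov's matrix version \cite{Po55}. Section \ref{sec5} uses Le Cam's method of two hypotheses.

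\section{The problem class and Keldysh' theorem}\label{sec2}
Fix $k\ge1$, $M>1$, $0<r<1$ and $0<\delta<1/2$. The letters $C,c$ denote positive constants that depend only on these four numbers. In particular, they do not depend on $m$, $T$ or $\varepsilon$. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_k$ is the $k$-th largest singular value.

\begin{definition}
The class $\cT$ consists of the $m\times m$ matrix functions $T$, holomorphic near the closed unit disc, such that
\begin{itemize}
\item[(i)] $\|T(z)\|\le M$ and $\|T(z)^{-1}\|\le M$ for $|z|=1$,
\item[(ii)] $\det T$ has exactly $k$ zeros $\lambda_1,\dots,\lambda_k$ in the unit disc, counted with multiplicity, and all satisfy $|\lambda_i|<r$.
\end{itemize}
\end{definition}

\begin{definition}
A \emph{nonadaptive method with $n$ solves} selects $n$ queries $(z_i,v_i)$ with $|z_i|\le1$ and $v_i\in\C^m$, possibly at random and without knowledge of $T$. A \emph{direct} query returns $T(z_i)^{-1}v_i$ and an \emph{adjoint} query returns $T(z_i)^{-H}v_i$. If $T(z_i)$ is singular, this is reported instead. From these data alone the method returns numbers $\mu_1,\dots,\mu_k$ or reports failure. The numbers are \emph{correct} if $\max_i|\mu_i-\lambda_i|\le\varepsilon$ for some ordering.
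\begin{itemize}
\item[(i)] It is an \emph{$(\varepsilon,\delta)$-method} if, for each $T\in\cT$, it returns correct numbers with probability at least $1-\delta$.
\item[(ii)] It is \emph{verified} if it never returns incorrect numbers for any $T\in\cT$.
\item[(iii)] It is a \emph{block method} if its queries are direct and consist of all pairs formed from $N$ nodes and $l'$ vectors, with $N,l'$ fixed.
\end{itemize}
\end{definition}

Keldysh' theorem (see \cite[Section 2]{Be12} or \cite[Theorem 2.8]{GT17}) states that
\begin{equation}\label{keldysh}
T(z)^{-1}=X(z-\Lambda)^{-1}Y+H(z),
\end{equation}
where $X\in\C^{m,k}$, $Y\in\C^{k,m}$, the matrix $\Lambda\in\C^{k,k}$ has eigenvalues $\lambda_1,\dots,\lambda_k$, and $H$ is holomorphic near the closed unit disc. The Taylor coefficients $H_\nu$ of $H$ are Fourier coefficients of $T^{-1}$ on the unit circle, so $\|H_\nu\|\le M$.

For any polynomial $f$, Newton interpolation at the eigenvalues and the Hermite--Genocchi formula give
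\begin{equation}\label{newton}
f(\Lambda)=\sum_{p<k}\alpha_p\Lambda^p,\qquad
|\alpha_p|\le C\max_{i<k}\max_{|z|\le r}|f^{(i)}(z)| .
\end{equation}

\begin{lemma}\label{real}
For $T\in\cT$ one can choose \eqref{keldysh} so that all rows $x\in\C^{1,k}$ satisfy
\begin{equation}\label{control}
\|x\Lambda\|^2+\|xY\|^2=\|x\|^2,\qquad \|x\|\le C\max_{p<k}\|x\Lambda^pY\|,
\end{equation}
and so that the matrix $O$ with block rows $X,X\Lambda,\dots,X\Lambda^{k-1}$ has $\sigma_k(O)\ge c$.
\end{lemma}
\begin{proof}
Let $H^2$ be the Hardy space of $\C^m$-valued functions on the disc, and let $P_-$ be the orthogonal projection onto its complement in $L^2$ of the circle. The operator $\mathcal Hf=P_-(T^{-1}f)$ on $H^2$ has the block matrix $(X\Lambda^{p+q}Y)_{p,q\ge0}$. Thus $\mathcal H=O_\infty K_\infty$, where $O_\infty$ has block rows $X\Lambda^p$ and $K_\infty$ has block columns $\Lambda^qY$.

The kernel of $\mathcal H$ is $TH^2$. By the index formula for Toeplitz operators, its codimension is the winding number $k$ of $\det T$. Hence both factors have rank $k$, and after a similarity transformation we have $K_\infty K_\infty^H=I$. This implies $\Lambda\Lambda^H+YY^H=I$, which is the first claim. Moreover,
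\[
\|\mathcal Hf\|=\dist(T^{-1}f,H^2)\ge M^{-1}\dist(f,TH^2),
\]
so $\sigma_k(O_\infty)=\sigma_k(\mathcal H)\ge1/M$. For $f(z)=z^q$ the coefficients in \eqref{newton} are at most $C(q+1)^kr^q$, which is square summable in $q$. Truncating $O_\infty$ and $K_\infty$ to $k$ blocks therefore costs only a constant factor.
\end{proof}

\section{The algorithm with graded quadrature}\label{sec3}
\subsection{Construction and verification}
Let $\hat V=(v_1\ \dots\ v_l)$. We evaluate column $j$ of \eqref{moments} by the trapezoid sum with $N_j\ge2k$ nodes $z_{j\nu}=r\exp(2\pi i\nu/N_j)$, and weight it by $r^{-N_j}$. This defines $A_0,\dots,A_{2k-1}\in\C^{m,l}$ through
\begin{equation}\label{Ap}
A_pe_j=\frac{r^{-N_j}}{N_j}\sum_{\nu=0}^{N_j-1}z_{j\nu}^{\,p+1}\,T(z_{j\nu})^{-1}v_j .
\end{equation}
Insert \eqref{keldysh}, and expand $(z-\Lambda)^{-1}$ and $H(z)$ in powers of $z$. With $f_j(z)=1-(z/r)^{N_j}$ we obtain the familiar filter formula (cf.\ \cite{VK16})
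\begin{equation}\label{filter}
A_pe_j=X\Lambda^pK_0e_j+\sum_{s\ge1}r^{(s-1)N_j}H_{sN_j-p-1}v_j,
\quad K_0e_j=r^{-N_j}f_j(\Lambda)^{-1}Yv_j .
\end{equation}
The sum has norm at most $M\|v_j\|/(1-r)$. The weights thus put the errors of all columns on one scale. Form the block matrices
\[
B_0=(A_{p+q})_{p,q=0}^{k-1},\quad B_1=(A_{p+q+1})_{p,q=0}^{k-1},\quad
K=(K_0\ \ \Lambda K_0\ \cdots\ \Lambda^{k-1}K_0).
\]
Then \eqref{filter} yields
\begin{equation}\label{noise}
\|B_0-OK\|\le\tau,\qquad\|B_1-O\Lambda K\|\le\tau,\qquad\tau=\frac{kM\|\hat V\|_F}{1-r}.
\end{equation}
The number $\tau$ is computable, which allows a test of the result.

\medskip\noindent{\bf Graded integral algorithm}

\smallskip\noindent{\bf Step 1:} Draw $\hat V\in\C^{m,l}$ with independent standard complex Gaussian entries.

\smallskip\noindent{\bf Step 2:} Solve the $N_1+\dots+N_l$ systems in \eqref{Ap} and form $B_0,B_1$.

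\smallskip\noindent{\bf Step 3:} Let $V_0\Sigma_0W_0^H$ be the singular value decomposition of $B_0$ truncated to $k$ terms. Report failure if $\Sigma_0$ is singular.

\smallskip\noindent{\bf Step 4:} Find the eigenvalues $\mu_1,\dots,\mu_k$ of the pencil $P(z)=V_0^HB_1W_0-z\Sigma_0$.

\smallskip\noindent{\bf Step 5:} Let $U$ be the union of the discs $|z-\mu_i|\le\varepsilon/(2k)$. Return the $\mu_i$ if $U$ lies in the unit disc and $\sigma_k(P(z))>2\tau$ on $\partial U$. Otherwise report failure.

\medskip
Step 5 is a semialgebraic condition on $k\times k$ matrices and needs no further solves. If all $N_j$ are equal, the weights do not affect the $\mu_i$. Steps 1--4 are then Integral algorithm 2 of \cite{Be12}, with $k$ block rows and known rank $k$.

We use Rouch\'e's theorem in the following form. Let $P,\tilde P$ be $k\times k$ pencils and $U$ a finite union of closed discs. If $\|P-\tilde P\|<\sigma_k(P)$ on $\partial U$, then $\det P$ and $\det\tilde P$ have equally many zeros in each component of $U$. Indeed, all convex combinations of $P$ and $\tilde P$ are invertible on $\partial U$.

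\begin{theorem}\label{sound}
The graded integral algorithm is verified.
\end{theorem}
\begin{proof}
By \eqref{noise}, the pencil
\begin{equation}\label{Pstar}
P_*(z)=(V_0^HO)(\Lambda-z)(KW_0)
\end{equation}
satisfies $\|P(z)-P_*(z)\|\le2\tau$ for $|z|\le1$. If the test in Step 5 is passed, $P_*$ is invertible on $\partial U$, so $\det P_*$ is a nonzero multiple of $\det(\Lambda-z)$. Each component of $U$ then contains equally many $\lambda_i$ and $\mu_i$, and its diameter is at most $\varepsilon$.
\end{proof}

\subsection{Error analysis}
Write $a_j=\lfloor k/j\rfloor$. The next lemma is the key to the upper bound. It avoids the Jordan form, which cannot be controlled uniformly, and uses only a dimension count and the symmetry between the probing vectors.

\begin{lemma}\label{key}
Let $\Lambda,Y$ be as in Lemma \ref{real} and let $0<h\le(1-r)/4$. With probability at least $1-2\delta/3$, each eigenvalue $\lambda$ is the center of a circle with radius in $[h,2h]$ on which
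\begin{equation}\label{keyineq}
\|x\|\le C\max_{j\le l,\;p<k}h^{-a_j}\,|x(\Lambda-z)\Lambda^pYv_j|
\qquad\text{for all }x\in\C^{1,k}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Relations.} Fix $\lambda$ and $j\le l$. Since $j(a_j+1)>k$, the equation
\begin{equation}\label{relation}
\sum_{i=1}^jg_{ji}(\Lambda)Yv_i=0,\qquad
g_{ji}(\zeta)=\sum_{p=0}^{a_j}\Gamma_{ip}\Big(\frac{\zeta-\lambda}h\Big)^p,
\end{equation}
has a nontrivial space of solutions $\Gamma\in\C^{j,a_j+1}$. Choose $\Gamma$ uniformly from the Frobenius unit sphere of this space. Multiplying $(v_1\ \dots\ v_j)$ on the right by a unitary $Q$ multiplies the solution space on the left by $Q^H$. Hence the law of $\Gamma$ is invariant under unitary left factors.

Since $\sigma_1(\Gamma)^2\ge1/j$, the squared norm of the last row of $\Gamma$ stochastically dominates $|w_j|^2/j$, where $w$ is uniform on the unit sphere of $\C^j$. Recall that $\Pr(|w_j|^2<s)\le(j-1)s$. The last row therefore has norm below $\theta$ with probability at most $j^2\theta^2$. Take $\theta^2=\delta/(3k^4)$. With probability at least $1-\delta/3$, the last row has norm at least $\theta$ for all pairs $(\lambda,j)$.

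Next, $Y$ has rank at most $l$, so $Y=YQQ^H$ for some $Q\in\C^{m,l}$ with orthonormal columns. The square Gaussian matrix $Q^H\hat V$ has smallest singular value at least $c$ with probability at least $1-\delta/3$. In that case
\begin{equation}\label{sketch}
\|xY\|\le C\|xY\hat V\|\qquad\text{for all rows }x .
\end{equation}
Assume from now on that both events occur.

\emph{The circle.} For fixed $\lambda$, the polynomials $g_{11},\dots,g_{ll}$ have at most $k^2$ zeros in total. Choose $s\in[h,2h]$ so that the circle $|z-\lambda|=s$ has distance at least $h/(2k^2)$ from all of them. On this circle the maximum and minimum of $|g_{jj}|$ differ by a factor of at most $(1+8k^2)^k$. By Parseval's identity the maximum is at least $\theta$. Thus
\begin{equation}\label{gbounds}
|g_{jj}(z)|\ge c,\qquad|g_{ji}(z)|\le C\qquad(i\le j\le l,\ |z-\lambda|=s).
\end{equation}

\emph{Elimination.} Fix $z$ on the circle and a row $x$. Put $y=x(\Lambda-z)$, and let $E$ be the maximum in \eqref{keyineq}. Write $g_{ji}(\zeta)=g_{ji}(z)+(\zeta-z)q_{ji}(\zeta)$. The polynomial $q_{ji}$ has degree less than $k$ and coefficients bounded by $Ch^{-a_j}$. Multiplying \eqref{relation} by $x$ gives
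\[
\Big|\sum_{i\le j}g_{ji}(z)\,xYv_i\Big|
=\Big|\sum_{i\le j}y\,q_{ji}(\Lambda)Yv_i\Big|
\le C\sum_{i\le j}h^{a_i-a_j}E\le CE,
\]
because $a_i\ge a_j$. This system is triangular. By \eqref{gbounds} and induction on $j$ we get $|xYv_j|\le CE$ for all $j\le l$, and \eqref{sketch} gives $\|xY\|\le CE$. Applying \eqref{sketch} to the rows $y\Lambda^p$ and using \eqref{control} gives $\|y\|\le CE$. Finally, \eqref{control} implies
\[
\|x\|\le\|x\Lambda\|+\|xY\|\le|z|\,\|x\|+\|y\|+\|xY\| .
\]
Since $|z|\le(1+r)/2$, we conclude that $\|x\|\le CE$.
\end{proof}

\begin{theorem}\label{upper}
There is $C_0=C_0(k,M,r,\delta)$ with the following property. If $\varepsilon\le\min(r^2,1-r)$ and
\begin{equation}\label{Nj}
N_j\ge\lfloor k/j\rfloor L+C_0\log(mL),\qquad j=1,\dots,l,
\end{equation}
then the graded integral algorithm is a verified $(\varepsilon,\delta)$-method. In particular, $\Delta_1L+C\log(mL)$ direct solves suffice, and $klL+C\log(mL)$ solves suffice for a verified block method.
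\end{theorem}
\begin{proof}
By Theorem \ref{sound} we only have to bound the probability of failure. Let $h=\varepsilon/(16k^2)$. By Markov's inequality, $\tau\le C\sqrt m$ with probability at least $1-\delta/3$. Assume this event and the one in Lemma \ref{key}. Put
\[
\gamma=\max_jN_j^k\,r^{N_j}h^{-a_j}.
\]
The function $N^kr^N$ is eventually decreasing. For large $C_0$, condition \eqref{Nj} therefore implies $N_j\ge2k$ and
\[
\gamma\tau\le C(k+C_0)^k(mL)^{k+1-C_0\log(1/r)} .
\]
As $mL\ge2$, we can make $\gamma\tau$ smaller than any given constant by the choice of $C_0$.

We have $\Lambda^pYv_j=r^{N_j}\Lambda^pf_j(\Lambda)K_0e_j$. Applying \eqref{newton} to $z^pf_j(z)$ shows that $|y\Lambda^pYv_j|\le CN_j^kr^{N_j}\|yK\|$ for all rows $y$ and $p<k$. On the circles of Lemma \ref{key} it follows that
\begin{equation}\label{Kbound}
\sigma_k((\Lambda-z)K)\ge c/\gamma .
\end{equation}
Since $\|\Lambda-z\|\le2$ and $\sigma_k(O)\ge c$, we also get $\sigma_k(OK)\ge c/\gamma\ge4\tau$. In particular, $\Sigma_0$ is invertible.

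Write $O=Q_1R_1$ and $K=R_2Q_2^H$, where $Q_1,Q_2$ have $k$ orthonormal columns. By \eqref{noise},
\[
\|(I-V_0V_0^H)OK\|\le\sigma_{k+1}(B_0)+\tau\le2\tau .
\]
Hence $\|(I-V_0V_0^H)Q_1\|\le1/2$ and $\sigma_k(V_0^HQ_1)\ge\sqrt3/2$. In the same way, $\sigma_k(Q_2^HW_0)\ge\sqrt3/2$. From \eqref{Pstar} and \eqref{Kbound} we obtain
\begin{equation}\label{Pbound}
\sigma_k(P_*(z))\ge c/\gamma>4\tau
\end{equation}
on the circles. The function $P_*(z)^{-1}$ is holomorphic off the spectrum of $\Lambda$ and vanishes at infinity. By the maximum principle, \eqref{Pbound} holds whenever $\min_i|z-\lambda_i|\ge2h$.

Apply Rouch\'e's theorem to the union of the discs $|z-\lambda_i|\le2h$. All $\mu_i$ lie in this union, so $U$ lies in the unit disc. Moreover, each $\lambda_i$ is within $4kh=\varepsilon/(4k)$ of some computed eigenvalue. Every $z\in\partial U$ therefore has distance at least $\varepsilon/(4k)\ge2h$ from all $\lambda_i$. By \eqref{Pbound}, $\sigma_k(P(z))>2\tau$ there, and the test is passed.
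\end{proof}

\begin{remarks}
(a) With a direct solver, the number of distinct nodes matters as well. Take $N_1\ge kL+kC_0\log(mL)$ divisible by $2^{\lfloor\log_2l\rfloor}$, and $N_j=2^{-\lfloor\log_2j\rfloor}N_1$. Then \eqref{Nj} holds and the node sets are nested. This needs $N_1$ factorizations and at most $N_1(1+\log_2l)$ solves.

(b) Errors of norm $Mr^{N_j}\|v_j\|$ in the solves for $v_j$ at most double the bounds in \eqref{noise}. Both theorems remain true with $\tau$ doubled. The number of correct digits required for $v_j$ thus also decreases like $k/j$.
\end{remarks}

\section{The lower bound for verified methods}\label{sec4}
\subsection{Directions that the queries miss}
We begin with the simplest instance of the obstruction.

\begin{example}
Let $m=j$, $k=jd$ and $T(z)=z^dI$. Use the nested node sets described above, with arbitrary sizes $N_1\ge\dots\ge N_j$. Choose a unit row $y$ with $yv_1=\dots=yv_{j-1}=0$, and put
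\[
\tilde T(z)=z^dI+\alpha\big(1-(z/r)^{N_j}\big)y^Hy .
\]
For small $\alpha$, the functions $T$ and $\tilde T$ give the same data. The perturbation is small on the unit circle as long as $|\alpha|\ll r^{N_j}$, and it moves $d$ eigenvalues by about $|\alpha|^{1/d}$. So we expect that $N_j$ must be at least about $dL$.
\end{example}

General queries have no ``$j$-th vector'', and the row $y$ has to depend on $z$. Restricting a method to functions $T\oplus I_{m-l}$ gives a method of the same kind in dimension $l$, and the numbers $\Delta_1,\Delta_2,\Delta_4$ do not change. For the lower bounds we may therefore assume $m=l\le k$. We also assume $L\ge C$, and set
\[
R=1+1/L,\qquad t=L^{-4}.
\]
Let $\lambda$ be uniformly distributed on the circle $|\lambda|=r-1/L$, independently of the method.

\begin{definition}\label{blind}
Let $j\le l$ and $1\le d\le k$. The queries are \emph{$(j,d)$-blind at $\lambda$} if no node lies in $|z-\lambda|\le t$ and the following holds. For each nonempty multiset $Z$ of at most $2k$ points in $|z-\lambda|\le t/2$ there are a row function $u$ and a column function $g$, holomorphic in $|z|<R$, such that
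\begin{itemize}
\item[(i)] $u(z_i)v_i=0$ for all direct queries, and $v_i^Hg(z_i)=0$ for all adjoint queries,
\item[(ii)] $u_j-1$, $g_j-1$ and all $u_a,g_a$ with $a>j$ vanish on $Z$, with multiplicities,
\item[(iii)] $\sup\|u\|\cdot\sup\|g\|\le\varepsilon^{-d}L^{-4k-3}$.
\end{itemize}
If there is no adjoint query, we also require $g=e_j$.
\end{definition}

The next lemma shows that the costs of avoiding blindness for different $j$ add up. The reason is that they arise from the factors of a single determinant.

\begin{lemma}\label{count}
Let $d_1,\dots,d_l\in\{0,\dots,k\}$ and $\delta'\in\{\delta,2\delta\}$. Suppose that, for each $j$ with $d_j\ge1$, the $n$ queries of a method are $(j,d_j)$-blind at $\lambda$ with probability at most $\delta'+C/L$. Then
\[
n\ge(1-\delta')(d_1+\dots+d_l)L-C\log L .
\]
\end{lemma}
\begin{proof}
We may assume $n\le k^2L$. Fix the queries and put $\varphi_i(z)=R(z-z_i)/(R^2-\bar z_iz)$.

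\emph{A matrix Blaschke product.} Start with $\Theta=I$. For each direct query in turn, let $\Pi_i$ be the orthogonal projector onto the span of $\Theta(z_i)v_i$, and replace $\Theta$ by $(I-\Pi_i+\varphi_i\Pi_i)\Theta$. The final product satisfies $\Theta(z_i)v_i=0$ for all direct queries, and $\|\Theta(z)\|\le1$ for $|z|\le R$. Let $F=\Theta^{-1}$.

Each $\Pi_i$ has rank at most one. By the Cauchy--Binet formula, every minor of $F$ is therefore affine in each $1/\varphi_i$. So it is a polynomial of degree at most $n$ divided by $\prod_i(z-z_i)$. Call $\lambda$ \emph{regular} if it has distance at least $L^{-2}$ from all nodes and from all zeros of the minors that do not vanish identically. There are at most $Cn$ such points, so $\lambda$ is regular with probability at least $1-C/L$. Let $\lambda$ be regular and $|z-\lambda|\le t$. In passing from $\lambda$ to $z$, each of the at most $2n$ linear factors of a minor changes by a relative amount of at most $L^{-2}$. Hence the modulus of the minor changes by a factor in $[1/2,2]$.

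\emph{Construction of $u$ and $g$.} Let $\omega_j>0$ be the largest modulus of a $j\times j$ minor in the first $j$ rows of $F(\lambda)$, and let $\omega_0=1$. Let $S$ be a set of $j-1$ columns that attains $\omega_{j-1}$. On $|z-\lambda|\le t$ there is a unique holomorphic row
\[
y(z)=(y_1(z),\dots,y_{j-1}(z),1,0,\dots,0)
\]
such that $yF$ vanishes in the columns $S$. Up to sign, each other entry of $yF$ is a $j\times j$ minor of the first $j$ rows, divided by the chosen minor of order $j-1$. Since $y=(yF)\Theta$, we get
\begin{equation}\label{pivot}
1\le\|y\|\le\|yF\|\le C\,\omega_j/\omega_{j-1}\qquad(|z-\lambda|\le t).
\end{equation}
Given $Z$, let $w$ be the Hermite interpolation polynomial of $yF$ on $Z$. Cauchy's estimate for divided differences gives $\|w(z)\|\le Ct^{-2k}\omega_j/\omega_{j-1}$ for $|z|\le R$. The row $u=w\Theta$ obeys the same bound and satisfies (i). It satisfies (ii) because $u-y=(w-yF)\Theta$ vanishes on $Z$.

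Apply the same construction to the pairs $(z_i,\bar v_i)$ from the adjoint queries, and transpose. This gives $g$ and numbers $\omega_j^*$. If there are no adjoint queries, it gives $g=e_j$. If $\lambda$ is regular for both constructions, the product in (iii) is at most
\[
\rho_j=L^{C}\,\frac{\omega_j\,\omega_j^*}{\omega_{j-1}\,\omega_{j-1}^*},
\]
and by \eqref{pivot} we can fix the exponent so that $\rho_j\ge1$. For all other $\lambda$ put $\rho_j=1$.

\emph{Counting.} The product of the $\rho_j$ telescopes. We have $\omega_l=|\det\Theta(\lambda)|^{-1}$, and $\det\Theta$ is a product of some of the $\varphi_i$ of the direct queries. The same holds for $\omega_l^*$ and the adjoint queries. Thus, for every $\lambda$,
\[
\sum_{j\le l}\log\rho_j\le C\log L-\sum_{i\le n}\log|\varphi_i(\lambda)| .
\]
By Jensen's formula, the mean of $-\log|\varphi_i(\lambda)|$ is
\[
\log\frac R{\max(|z_i|,\,r-1/L)}\le\log\frac1r+\frac CL .
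\]
Averaging over the queries as well, we find
\begin{equation}\label{budget}
\sum_{j\le l}\mathbb E\log\rho_j\le n\log(1/r)+C\log L .
\end{equation}
If $d_j\ge1$, the hypothesis implies $\rho_j>\varepsilon^{-d_j}L^{-4k-3}$ with probability at least $1-\delta'-C/L$. Since always $\rho_j\ge1$, we get $\mathbb E\log\rho_j\ge(1-\delta')d_jL\log(1/r)-C\log L$ for every $j$. Insert this in \eqref{budget}.
\end{proof}

\subsection{Two problems with the same data}
From now on let $\beta(z)=(z-\lambda)/(1-\bar\lambda z)$. This function has modulus one on the unit circle and is holomorphic on $|z|\le R$.

\begin{lemma}\label{verblind}
Let $j\le l$ and $d=\lfloor k/j\rfloor$. The queries of a verified $(\varepsilon,\delta)$-method are $(j,d)$-blind at $\lambda$ with probability at most $\delta+C/L$.
\end{lemma}
\begin{proof}
Choose integers $\nu_1,\dots,\nu_{j-1}\ge d$ with sum $k-d$. Let $\theta$ be an independent uniform angle, and put
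\[
T=\diag(\beta^{\nu_1},\dots,\beta^{\nu_{j-1}},e^{i\theta}\beta^d,1,\dots,1).
\]
Then $T\in\cT$, and all its eigenvalues equal $\lambda$. Since $T$ is independent of the method, the method fails on it with probability at most $\delta$.

Condition on $\lambda$ and on the random choices of the method, and suppose that the queries are blind. Take $u,g$ for the multiset consisting of $d$ copies of $\lambda$. By (ii), the functions $\beta^{-d}Tg$, $\beta^{-d}uT$ and $\psi=\beta^{-d}uTg$ are holomorphic. With $\alpha=L^2\varepsilon^d$ define
\[
\tilde T=T+\alpha\beta^{-2d}\,Tg\,uT,\qquad\chi=\beta^d+\alpha\psi .
\]
Both are holomorphic. The formulas for a rank one update give
\begin{equation}\label{update}
\det\tilde T=\frac{\chi}{\beta^d}\det T,\qquad
\tilde T^{-1}=T^{-1}-\frac{\alpha}{\beta^d\chi}\,gu .
\end{equation}

By (iii) and the maximum principle, $\|\tilde T-T\|$ and $|\alpha\psi|$ are at most $L^{-4k-1}$ in the closed unit disc. At its points with $|z-\lambda|\ge t$ we have $|\beta^d|\ge(t/2)^k>L^{-4k-1}$. So $\chi$ has exactly $d$ zeros $\zeta_1,\dots,\zeta_d$ in the disc, all within $t$ of $\lambda$. As $T$ is unitary on the unit circle and $M>1$, it follows that $\tilde T\in\cT$. By (i) and \eqref{update}, $T$ and $\tilde T$ give the same answers to all queries.

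Now $\psi(\lambda)-e^{i\theta}$ does not depend on $\theta$. Hence $|\psi(\lambda)|\ge1/L$ with conditional probability at least $1-C/L$. Divide $\chi$ by the Blaschke product with zeros $\zeta_\nu$. The quotient is bounded by $2$, so in this event
\[
L\varepsilon^d\le|\chi(\lambda)|\le2\prod_{\nu=1}^d\frac{|\lambda-\zeta_\nu|}{1-r^2}.
\]
Therefore $\tilde T$ has an eigenvalue at distance more than $2\varepsilon$ from $\lambda$. No answer is correct for both $T$ and $\tilde T$, so a verified method must report failure. Thus $(1-C/L)\Pr(\text{blind})\le\delta$.
\end{proof}

Lemmas \ref{count} and \ref{verblind} give the counterpart of Theorem \ref{upper}.

\begin{theorem}\label{lower}
For $\varepsilon\le c$, every verified nonadaptive $(\varepsilon,\delta)$-method with $n$ direct or adjoint solves satisfies
\[
n\ge(1-\delta)\,\Delta_1L-C\log L .
\]
\end{theorem}

\section{Lower bounds for other classes of methods}\label{sec5}
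\subsection{Methods without verification}
The function $\tilde T$ above depends on the queries, so it says nothing about a method that is allowed to err. We now construct two random problems that are independent of the queries. They differ in the multiplicities of some close eigenvalues.

\begin{lemma}\label{mcblind}
Consider an $(\varepsilon,\delta)$-method and one of the following cases:
\begin{itemize}
\item[(a)] all its queries are direct, $j\le l$, and $d=\lfloor k/(2j-1)\rfloor\ge1$;
\item[(b)] $2j-1\le l$ and $d=\lfloor k/(4j-3)\rfloor\ge1$.
\end{itemize}
Then the queries are $(j,d)$-blind at $\lambda$ with probability at most $2\delta+C/L$.
\end{lemma}
\begin{proof}
\emph{The two problems.} Put
\[
\eta=(L\varepsilon)^d,\qquad p_0=\beta^d,\qquad p_1=\beta^d-\eta,\qquad p=p_0p_1 .
\]
The zeros of $p_1$ have distance between $(1-r)L\varepsilon>2\varepsilon$ and $2L\varepsilon\le t/2$ from $\lambda$. Let $\kappa=k-(2j-1)d$ in case (a) and $\kappa=k-(4j-3)d$ in case (b). Let $J=\diag(\beta^{-\kappa},1,\dots,1)$ have order $j-1$. If $j=1$, then $\kappa=0$ and $J$ is absent.

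For $a,b\le l$ define
\[
\xi_{ab}(z)=L^{-2}\sum_{\nu\ge0}\gamma_{ab\nu}(z/R)^\nu
\]
with independent standard complex Gaussian coefficients $\gamma_{ab\nu}$. These functions are almost surely holomorphic in $|z|<R$, and $\mathbb E\max_{|z|\le1}|\xi_{ab}|\le(L+1)/L^2$. Split $(\xi_{ab})_{a,b\le j}$ into blocks $\Xi_{11},\Xi_{12},\Xi_{21},\Xi_{22}$ according to the sizes $j-1$ and $1$. For $s=0,1$ let
\[
G_s=\begin{pmatrix}J/p&0\\ \Xi_{21}/p&1/p_s\end{pmatrix}\oplus I
\qquad\text{or}\qquad
G_s=\begin{pmatrix}\Xi_{11}/p&\Xi_{12}/p&I_{j-1}/p\\ \Xi_{21}/p&1/p_s&0\\ J/p&0&0\end{pmatrix}\oplus I
\]
in case (a) or (b), respectively. The set $\mathcal I$ of positions where some $\xi_{ab}$ occurs is $\{j\}\times\{1,\dots,j-1\}$ in case (a), and $\{1,\dots,j\}^2\setminus\{(j,j)\}$ in case (b). Let $H$ have the entries $\xi_{ab}$ outside $\mathcal I$ and zeros on $\mathcal I$. Define
\[
T_s=(G_s+H)^{-1}=(I+G_s^{-1}H)^{-1}G_s^{-1}.
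\]

The function $G_s^{-1}$ is holomorphic. Indeed, in case (b) the system $G_sx=f$ has the solution
\[
x_1=pJ^{-1}f_3,\qquad x_2=p_s(f_2-\Xi_{21}J^{-1}f_3),\qquad x_3=pf_1-\Xi_{11}x_1-\Xi_{12}x_2 .
\]
In case (a) the first two formulas hold with $f_1$ in place of $f_3$. The determinant of $G_s^{-1}$ is $\beta^\kappa p^{j-1}p_s$ in case (a) and $\pm\beta^\kappa p^{2j-2}p_s$ in case (b). Its zeros form a multiset $\Sigma_s$ of $k$ points. The multiplicity of $\lambda$ is larger in $\Sigma_0$ than in $\Sigma_1$, and all other points are zeros of $p_1$. So no answer is within $\varepsilon$ of both multisets.

For $\xi=0$, the matrix $G_s$ is within $C\eta$ of a unitary matrix on the unit circle. By Markov's inequality, with probability at least $1-C/L$ all $\xi_{ab}$ are bounded on the closed unit disc by a small constant. Then $\|T_s^{\pm1}\|\le M$ on the circle and $\|G_s^{-1}H\|<1$ on the closed disc. In this event $T_s\in\cT$, with eigenvalues $\Sigma_s$. Run the method on the data generated by $G_s+H$, extending it arbitrarily where it is undefined. For each $s$, it fails to approximate $\Sigma_s$ within $\varepsilon$ with probability at most $\delta+C/L$.

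\emph{Comparison of the data.} Condition on $\lambda$ and on the random choices of the method, and suppose that the queries are blind. Take $u,g$ for the multiset of the $2d$ zeros of $p$, and put
\[
\xi'_{ab}=\begin{cases}\eta\,g_au_b,&(a,b)\in\mathcal I,\\
\eta\,(g_ju_j-1)/p,&a=b=j,\\
\eta\,g_au_b/p,&\text{otherwise.}\end{cases}
\]
These functions are holomorphic by (ii), where in case (a) we also use $g=e_j$. Since $1/p_1-1/p_0=\eta/p$, we have
\[
(G_1+H)\big|_{\xi+\xi'}-(G_0+H)\big|_{\xi}=\frac\eta p\,gu .
\]
By (i), the data for $s=0$ and $\xi$ coincide with the data for $s=1$ and $\xi+\xi'$.

We have $|p|\ge1/2$ on $1\le|z|\le R$. By (iii), the maximum principle and Parseval's identity, adding $\xi'$ shifts the sequence $(\gamma_{ab\nu})$ by a fixed vector of $\ell^2$-norm at most
\[
CL^2\eta\,(\varepsilon^{-d}L^{-4k-3}+1)\le C/L .
\]
The Kullback--Leibler divergence caused by this shift is the square of its norm. By Pinsker's inequality, the two laws of the data have total variation distance at most $C/L$. The two conditional probabilities of failing therefore add up to at least $1-C/L$. Averaging gives $(1-C/L)\Pr(\text{blind})\le2\delta+C/L$.
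\end{proof}

We apply Lemma \ref{count} with $\delta'=2\delta$, and with $d_j=0$ for the indices not covered by Lemma \ref{mcblind}. This proves the following result.

\begin{theorem}\label{mc}
For $\varepsilon\le c$, every nonadaptive $(\varepsilon,\delta)$-method with $n$ solves satisfies
\[
n\ge(1-2\delta)\,\Delta_4L-C\log L .
\]
If all its queries are direct, then $\Delta_4$ may be replaced by $\Delta_2$.
\end{theorem}

\subsection{Methods with common nodes}
Finally, we show that the saving of Section \ref{sec3} is impossible when every vector is used at every node, whatever nodes, vectors and processing of the data are chosen.

\begin{theorem}\label{block}
For $\varepsilon\le c$, every $(\varepsilon,\delta)$-method that is a block method with $N$ nodes and $l'$ vectors satisfies
\[
Nl'\ge(1-2\delta)\,k\min(m,\lceil k/2\rceil)\,L-C\log L .
\]
If it is verified, then $Nl'\ge(1-\delta)\,k\min(m,k)\,L-C\log L$.
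\end{theorem}
\begin{proof}
We may assume $N\le L^2$. For $T=f\oplus I$ with scalar $f$, the data are determined by the $N$ values of $1/f$ at the nodes. Theorems \ref{mc} and \ref{lower} in dimension one give $N\ge(1-2\delta)kL-C\log L$, with $1-\delta$ in place of $1-2\delta$ for a verified method.

Let $j=\min(m,\lceil k/2\rceil)$ in general, and $j=\min(m,k)$ in the verified case. It remains to prove $l'\ge j$, so suppose $l'<j$. Restrict the method to dimension $j$, and apply it to $Q^HT$ in place of $T$, with an independent Haar unitary $Q$. This preserves the class $\cT$ and the eigenvalues. We obtain a method with the same guarantee whose vectors are $Qv_1,\dots,Qv_{l'}$.

Choose a unit row $y$ that annihilates all $v_i$. Then $yQ^H$ annihilates all $Qv_i$ and is uniform on the unit sphere. With probability at least $1-C/L$, its last entry has modulus at least $1/L$ and no node lies within $t$ of $\lambda$. Dividing by the last entry gives a constant row $u$ with $u_j=1$ and $\|u\|\le L$. Together with $g=e_j$, it shows that the queries are $(j,d)$-blind for every $d\ge1$. Since $2\delta<1$, this contradicts Lemma \ref{mcblind}(a), or Lemma \ref{verblind} in the verified case.
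\end{proof}

By Theorems \ref{upper} and \ref{block}, Beyn's Hankel algorithm with the test of Step 5 is asymptotically optimal among verified block methods. Grading the quadrature improves on it by the factor $kl/\Delta_1$, which is about $k/\log k$ for $m\ge k$. By Theorem \ref{lower}, no verified nonadaptive method gains more in the limit $\varepsilon\to0$, $\delta\to0$.

\end{document}
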